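\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Sw}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}

\title[A sharp commutator threshold]{A sharp commutator threshold for stability of\\ switched linear systems under a reduced minimum dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a continuous-time switched linear system with $N\ge2$ subsystem matrices of norm at most $M$ that is known to decay at a rate $\lambda<M$ under minimum dwell time $m$. Nothing is assumed about its dimension or its overshoot. We determine how small the commutators of the matrices must be to guarantee stability under a given smaller dwell time $\delta\ge0$. The answer is governed by an explicit number $\Gamma=\Gamma(M,\lambda,m,\delta)$. If $\Gamma<0$, no condition on the commutators is needed. If $\Gamma>0$, the threshold is $M^2e^{-N\Gamma(1+o(1))}$, both as $\lambda\to0$ and as the two dwell times grow in a fixed ratio. In the first limit $\Gamma\sim\pi M^3(m-\delta)/(4\lambda^2)$. We also prove that a dwell time $m$ never lowers the growth rate by more than $9M\sqrt{Mm}$. For $Mm\le1$ this order is attained by families with sufficiently many subsystems and arbitrarily small commutators. The main tool is analytic continuation in the durations of the switching intervals.
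\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

In a \emph{switched system} the state follows one of several subsystems, and a switching signal decides which one is in force at each time \cite{Liberzon}. Switching can destroy the stability of the subsystems, and a standard remedy is to require that every subsystem, once activated, stay active for some minimum time.

We study the continuous-time switched linear system
\begin{equation}\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0\in\R^d,
\end{equation}
where $A_i\in\R^{d\times d}$ for $i\in\P=\{1,\dots,N\}$, $N\ge2$, and $\sigma:[0,\infty)\to\P$ is piecewise constant. For $\delta\ge0$ let $\Sw_\delta$ be the set of signals whose maximal intervals of constancy all have length at least $\delta$. Thus $\Sw_0$ describes arbitrary switching. Norms are Euclidean, and $[A,B]=AB-BA$.

\begin{defn}
The system \eqref{e:sys} is \emph{globally uniformly exponentially stable (GUES) over $\Sw_\delta$ with rate $\lambda>0$} if there is a number $c_*\ge1$, the \emph{overshoot}, such that
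\[
\norm{x(t)}\le c_*e^{-\lambda t}\norm{x_0}\qquad\text{for all }t\ge0,\ x_0\in\R^d,\ \sigma\in\Sw_\delta .
\]
It is \emph{GUES over $\Sw_\delta$} if this holds with some rate.
\end{defn}

Commuting stable subsystems give stability under arbitrary switching \cite{NB}; see \cite{Lib23} for the history of this subject. Agrachev, Baryshnikov and Liberzon \cite{ABL} made this fact robust in discrete time, and Kundu \cite{Kundu} asked for the corresponding condition under a given minimum dwell time $\delta$. Both works start from a time $m$ with $\norm{A_i^m}<1$, so that switching in blocks of length $m$ is stable. They then use small commutators to pass to faster switching, and their bounds on the commutators are exponentially small in $Nm$.

The assumption $\norm{A_i^m}<1$ controls the overshoot as well as the decay rate under slow switching. These two quantities behave very differently. Every finite family of Hurwitz matrices has a positive decay rate under a long enough dwell time \cite{Morse}, and the rate can be certified numerically \cite{GC,CGPS,MP}. The overshoot depends on the coordinates and can be exponentially large in the dimension. We ask what the commutators can guarantee from the rate alone.

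\begin{prob}\label{p:main}
Let $0<\lambda<M$ and $0\le\delta<m$ be given. Suppose that
\begin{equation}\label{e:H}
\norm{A_i}\le M\ \text{ for all }i\in\P,\qquad\text{and \eqref{e:sys} is GUES over $\Sw_m$ with rate }\lambda .
\end{equation}
How small must $\varepsilon=\max_{i,j}\norm{[A_i,A_j]}$ be to guarantee that \eqref{e:sys} is GUES over $\Sw_\delta$, whatever the dimension and the overshoot?
\end{prob}

It is not evident that any positive $\varepsilon$ will do. Perturbation arguments lose a factor of the overshoot, and the approach through the {\L}ojasiewicz inequality \cite{BL} depends on the dimension. In discrete time the problem indeed has no positive answer (Remark~\ref{r:discrete}).

We show that in continuous time a threshold exists, and we find its exponent. Theorem~\ref{t:main} gives an explicit $\Gamma$ such that no condition is needed when $\Gamma<0$, while $\varepsilon\le M^2e^{-N(\Gamma+\Delta)}$ suffices when $\Gamma\ge0$. If $\Gamma\ge\Delta$, then $\varepsilon\le M^2e^{-N(\Gamma-\Delta)}$ does not suffice. The error $\Delta$ is of lower order than a positive $\Gamma$ when the rate is small or the dwell times are long. For instance, with $M,m,\delta$ fixed, the threshold is
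\[
M^2\exp\Bigl(-\bigl(1+o(1)\bigr)\,\frac{\pi NM^3(m-\delta)}{4\lambda^2}\Bigr)\qquad\text{as }\lambda\to0 .
\]
Theorem~\ref{t:sqrt} treats short dwell times, $Mm\le1$, with $\delta=0$ and an unrestricted number of subsystems. There the critical rate has order $M\sqrt{Mm}$. Above this order no commutator condition is needed, and below it no positive bound independent of $N$ suffices.

Section~\ref{s:prelims} defines $\Gamma$ and develops the tools. Section~\ref{s:results} contains the theorems, their proofs and a comparison with earlier work. Section~\ref{s:concl} lists what remains open.

\section{Preliminaries}\label{s:prelims}

\subsection{Products and growth rates}
A \emph{$\delta$-product} is a matrix $W=e^{t_nA_{i_n}}\cdots e^{t_1A_{i_1}}$ with $n\ge0$ and all $t_k\ge\delta$. Its length is $\abs W=\sum t_k$. Under a signal in $\Sw_\delta$, the transition matrix is a $\delta$-product up to one factor of norm at most $e^{M\delta}$. Hence GUES with rate $\lambda$ means that $\norm We^{\lambda\abs W}$ is bounded on $\delta$-products. The \emph{growth rate} is
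\[
\chi_\delta=\inf\bigl\{\mu:\ \norm We^{-\mu\abs W}\text{ is bounded on $\delta$-products}\bigr\}\in[-M,M],
\]
and GUES over $\Sw_\delta$ is equivalent to $\chi_\delta<0$. The identification $\mathbb C^d=\R^{2d}$ preserves norms and products, so we may build examples from complex matrices.

Let $\Omega=\{\zeta=x+\ii y:0\le x\le1\}$. Its \emph{left} and \emph{right edges} are $x=0$ and $x=1$. A function is \emph{analytic on $\Omega$} if it is continuous on $\Omega$ and holomorphic inside. We use two classical facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Three lines theorem} (see \cite{Stein}). Let a matrix function $F$ be analytic on $\Omega$, with $\log\norm{F(\zeta)}\le Be^{\phi\abs y}$ for some $B$ and some $\phi<\pi$. If $\norm F\le B_0$ on the left edge and $\norm F\le B_1$ on the right edge, then $\norm{F(\theta)}\le B_0^{1-\theta}B_1^\theta$ for $0<\theta<1$.
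\item \emph{P\'olya's representation} \cite[Ch.~5]{Boas}. Let $g$ be entire, with $\abs{g^{(k)}(0)}\le Br^k$ for $k\ge0$ and $\abs{g(s)}\le B'e^{\mu s}$ for $s\ge0$, where $\abs\mu<r$. The series $\sum_kg^{(k)}(0)z^{-k-1}$ for $\abs z>r$ and the integral $\int_0^\infty g(s)e^{-sz}\,ds$ for $\re z>\mu$ define one holomorphic function $\hat g$ outside $\{\abs z\le r,\ \re z\le\mu\}$. For a contour surrounding this set, $g(s)=\frac1{2\pi\ii}\oint\hat g(z)e^{sz}\,dz$.
\end{enumerate}

\subsection{The exponent $\Gamma$}
Put
\[
\gamma=\frac\lambda M,\qquad \phi=\arccos(-\gamma)\in\Bigl(\frac\pi2,\pi\Bigr),\qquad\theta_0=2-\frac\pi\phi\in(0,1),
\]
\[
X(\zeta)=\tan\frac{\phi\zeta}2,\qquad Z(\zeta)=\frac\pi\phi\cot\frac{\pi\zeta}2,
\]
and for $0\le v\le1$ put
\[
\Lambda_v=-\gamma+\sin\phi\;\frac{(1-v)X-vZ}{1-v+vXZ},\qquad P_v=vZ\sin\phi .
\]
For $0<\theta<1$ and $t\ge0$ define
\begin{equation}\label{e:Gamma}
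V_\theta(t)=\max_{0\le v\le1}\bigl(t\Lambda_v(\theta)+mP_v(\theta)\bigr),\qquad\quad
\Gamma=M\min_{0<\theta\le\theta_0}\frac{V_\theta(\delta)}\theta .
\end{equation}
Evaluate $X$ and $Z$ at $\theta$, and write
\[
b=XZ\in(0,1),\qquad\nu(\theta)=-\gamma+X\sin\phi,\qquad\hat t=(1+X^2)t .
\]
A direct calculation gives
\begin{equation}\label{e:Vform}
V_\theta(t)=\nu(\theta)\,t+Z\sin\phi\,\max_{0\le v\le1}v\Bigl(m-\frac{\hat t}{1-v+vb}\Bigr).
\end{equation}
The maximum is attained when $1-v+vb$ is the point of $[b,1]$ nearest to $(\hat t/m)^{1/2}$. At $\theta_0$ we have $X=\gamma/\sqrt{1-\gamma^2}$, so that $\nu(\theta_0)=0$ and $\hat t=t/(1-\gamma^2)$. Also $2\gamma/\pi\le\theta_0\le2\gamma$.

\smallskip
\emph{Conventions.} Replacing $(A_i,\lambda,m,\delta)$ by $(A_i/M,\gamma,Mm,M\delta)$ leaves $\Gamma$ unchanged, so we take $M=1$ in all lemmas and proofs. We fix $\gamma_0<1$ and assume $\gamma\le\gamma_0$. The letters $c,C$ denote positive constants that depend only on $\gamma_0$ and may change from line to line. The parameter $\theta$ ranges over $(0,\bar\theta]$, where $\bar\theta<1$ is a fixed number larger than the value of $\theta_0$ at $\gamma=\gamma_0$. Note that $\nu'(\theta)\ge c$.

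\begin{lemma}\label{l:V}
The minimum in \eqref{e:Gamma} is attained, and the following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item The function $\theta V_\theta(t)$ is bounded by $C(m+t)$ in absolute value. It is $C(m+t)$-Lipschitz in $(\theta,\gamma)$ and $C$-Lipschitz in $(m,t)$. Moreover $\theta V_\theta(\delta)\to2(m-\delta)\phi^{-1}\sin\phi$ as $\theta\to0$.
\item If $\delta>(1-\gamma^2)m$, then $\Gamma<0$.
\item There is $c_0\in(0,\frac12)$, depending only on $\gamma_0$, such that $\Gamma\ge0$ implies
\[
\Gamma\le Cm/\gamma^2\qquad\text{and}\qquad\theta V_\theta(\delta)>c_0^2\gamma^2\Gamma\quad\text{for }\theta\le c_0\gamma .
\]
In that case every minimizer in \eqref{e:Gamma} exceeds $c_0\gamma$, and $V_\theta(\delta)\ge\max(\theta,c_0\gamma)\,\Gamma$ for all $\theta\le\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\theta Z$ and $XZ$ extend smoothly to $\theta=0$, with values $2/\phi$ and $1$, and $XZ\ge c$ on $[0,\bar\theta]$. So $\theta\Lambda_v$ and $\theta P_v$ are smooth in $(\theta,\gamma,v)$ on $[0,\bar\theta]\times[0,\gamma_0]\times[0,1]$. This gives (i). It also shows that $V_\theta(\delta)/\theta\to\infty$ as $\theta\to0$, so the minimum is attained.

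If $\delta>(1-\gamma^2)m$, then $\hat\delta>m$ at $\theta_0$, and hence also at some $\theta<\theta_0$. There $V_\theta(\delta)=\nu(\theta)\delta<0$ by \eqref{e:Vform}. This is (ii).

Let $\Gamma\ge0$, so that $\gamma^2m\le m-\delta$. By \eqref{e:Vform}, $V_{\theta_0}(\delta)\le Z(\theta_0)(m-\delta)$, and therefore $\Gamma\le C(m-\delta)/\gamma^2$. We have $Z\ge c/\theta$ and $\abs{1/X-Z}\le C\theta$. Taking $v=1$ gives, for $\theta\le\theta_0$,
\[
V_\theta(\delta)\ge-\gamma\delta+\sin\phi\,\Bigl(mZ-\frac\delta X\Bigr)\ge\frac{c(m-\delta)}\theta-C\gamma m\ge(m-\delta)\Bigl(\frac c\theta-\frac C\gamma\Bigr).
\]
If $c_0$ is small and $\theta\le c_0\gamma$, it follows that $\theta V_\theta(\delta)\ge\frac c2(m-\delta)>c_0^2\gamma^2\Gamma$. The last two assertions follow from this and the definition of $\Gamma$.
\end{proof}

\subsection{Complex durations}
The next lemma continues a duration $t$, however short, to a function on $\Omega$ whose values on the left edge are real and at least $m$.

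\begin{lemma}\label{l:disc}
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item For each $v$, the function $\Lambda_v+P_v$ is bounded and analytic on $\Omega$. On the right edge $\abs{\Lambda_v}=1$ and $\re P_v=0$. For $0<x\le1$,
\begin{equation}\label{e:harm}
\re(\Lambda_v+P_v)\le-\gamma+(1+\gamma)x,\qquad0\le\re P_v\le C/x .
\end{equation}
\item For each $\theta$ and each $t\ge0$ there are functions $\tau_t,g_t$, analytic on $\Omega$, with $\tau_t(\theta)=t$, $g_t(\theta)=V_\theta(t)$, and
\[
\tau_t\ge m\ \text{ and }\ \re g_t=-\gamma\tau_t\ \text{ on the left edge},\qquad\re g_t=\abs{\tau_t}\ \text{ on the right edge}.
\]
Moreover $\abs{\tau_t}\le C\theta^{-2}(m+t)e^{\phi\abs y}$, and $e^{-\phi\abs y}g_t$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<x\le1$ we have $\re X>0$ and $0\le\re Z\le Z(x)$. On the left edge $X$ and $Z$ are imaginary and $XZ>0$, and on the right edge $Z$ is imaginary. Hence $1-v+vXZ$ has no zero in $\Omega$, except at $\zeta=1$ when $v=1$. That singularity is removable, since $\Lambda_1=-\gamma-\sin\phi/X$. Near $0$ we have $XZ=1+O(\zeta^2)$, so the poles of $\Lambda_v$ and $P_v$ cancel. As $\abs y\to\infty$, $X$ and $Z$ stay bounded and $XZ\to\pi/\phi$. Thus $\Lambda_v+P_v$ is bounded and analytic. Away from $\zeta=0$, we have $\re\Lambda_v=-\gamma$ on the left edge and $\re P_v=0$ on both edges.

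Define
\[
q_v(\zeta)=(1-v)\cos\frac{\phi\zeta}2+vZ(\zeta)\sin\frac{\phi\zeta}2 .
\]
It is analytic on $\Omega$, with $q_v(0)=1$. The addition formulas and $Z(2-\zeta)=-Z(\zeta)$ give
\[
\Lambda_v(\zeta)=\frac{q_v(2-\zeta)}{q_v(\zeta)},\qquad\Lambda_1(\zeta)=-\frac{\sin(\phi(2-\zeta)/2)}{\sin(\phi\zeta/2)} .
\]
On the right edge $2-\zeta=\bar\zeta$, so there
\begin{equation}\label{e:edge}
\abs{\Lambda_v}=1,\qquad\Lambda_vq_v^2\ge0,\qquad-\Lambda_1\sin^2(\phi\zeta/2)\ge0 .
\end{equation}
The first inequality in \eqref{e:harm} now follows from the maximum principle for bounded harmonic functions.

(ii) Choose $v$ and $\tau_t$ as follows:
\[
\begin{array}{lll}
\hat t\ge m: & v=0, & \tau_t=\hat t\,q_0^2;\\[3pt]
b^2m<\hat t<m:\quad & 1-v+vb=(\hat t/m)^{1/2},\quad & \tau_t=m\,q_v^2;\\[3pt]
\hat t\le b^2m: & v=1, & \tau_t=m\,q_1^2-\dfrac{b^2m-\hat t}{X(\theta)^2}\,\sin^2\dfrac{\phi\zeta}2 .
\end{array}
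\]
In each case $v$ is the maximizer in \eqref{e:Vform}. Since $q_v(\theta)=(1-v+vb)\cos(\phi\theta/2)$, we get $\tau_t(\theta)=t$. On the left edge $q_0=\cosh(\phi y/2)\ge1$, $\sin^2(\phi\zeta/2)\le0$, and
\[
q_1=\frac\pi\phi\sinh\frac{\phi y}2\,\coth\frac{\pi y}2\ge\frac{\pi y}2\coth\frac{\pi y}2\ge1 .
\]
So $\tau_t\ge m$ there. Put
\[
g_t=\Lambda_v\tau_t+mP_v=(\Lambda_v+P_v)\tau_t+P_v\,(m-\tau_t).
\]
This has no pole at $0$, because $\tau_t(0)=m$ whenever $v>0$. Its boundary values follow from (i) and \eqref{e:edge}. The growth bounds follow from $\abs{q_v}\le Ce^{\phi\abs y/2}$ and $X(\theta)\ge c\theta$.
\end{proof}

A second continuation handles very short switching intervals.

\begin{lemma}\label{l:sqrt}
If $\norm{A_i}\le1$ for all $i$, then $\chi_0\le\chi_m+9\sqrt m$ for every $m>0$.
\end{lemma}

\begin{proof}
We may assume $m<1/4$ and $\chi_m<1$. Take $\mu\in(\chi_m,1]$ and put $B_i(z)=(e^{z(A_i-\mu I)}-I)/z$. This function is entire, $B_i(0)=A_i-\mu I$, and $\norm{B_i(z)}\le2(e-1)$ for $\abs z\le1/2$. For real $z\ge m$,
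\[
e^{tB_i(z)}=\sum_{j\ge0}e^{-t/z}\frac{(t/z)^j}{j!}\,e^{jz(A_i-\mu I)} .
\]
Hence a product of such exponentials is an average of matrices $e^{-\mu\abs W}W$, with $W$ an $m$-product. Its norm is at most a number $B\ge1$ that depends only on the family and on $\mu$.

The function $z(\zeta)=m-\frac14\tan^2(\pi\zeta/4)$ satisfies $\abs z\le1/2$ on $\Omega$ and $z\ge m$ on the left edge. It vanishes at $\vartheta=\frac4\pi\arctan(2\sqrt m)\le8\sqrt m/\pi$. Given a $0$-product $W$ with durations $t_k$ and indices $i_k$, apply (F1) to $\prod_ke^{t_kB_{i_k}(z(\zeta))}$. We obtain $e^{-\mu\abs W}\norm W\le Be^{2(e-1)\vartheta\abs W}$. Since $16(e-1)/\pi<9$, letting $\mu\downarrow\chi_m$ completes the proof.
\end{proof}

\subsection{Gates}
Our examples are small perturbations of commuting families. They are assembled from pieces whose output is small when all durations obey the dwell time $m$. For $s\in[0,\infty)^N$ write $\abs s=\sum s_i$ and $s\cdot D=\sum s_iD_i$. Call $s$ \emph{slow} if every $s_i$ lies in $\{0\}\cup[m,\infty)$.

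\begin{defn}
An \emph{$(R,\mu,K)$-gate}, where $K>0$, is a function $f(s)=p^*e^{s\cdot D}u$ with the following properties. The complex matrices $D_1,\dots,D_N$ commute, have norm at most $R$, and have all eigenvalues in $\re z\le\mu$. The vectors $p,u$ have norm at most $1$. Finally, $f(s)=0$ whenever $s_1s_2=0$, and $\abs{f(s)}\le Ke^{\mu\abs s}$ for all slow $s$.
\end{defn}

\begin{lemma}\label{l:loop}
For $j=1,\dots,J$ let $f_j$ be an $(R,\mu,K_j)$-gate, and let $s^j$ have positive entries, all at least $\delta$. Let $0<h\le1$ and $\eta>0$ satisfy $h\,(K_1\cdots K_J)^{1/J}\le\eta m$. Then there are matrices $A_1,\dots,A_N$ with $\norm{A_i}\le(1+3h)R$, $\norm{[A_i,A_l]}\le6hR^2$, and
\[
\chi_m\le\mu+\eta,\qquad\chi_\delta\ge\frac{\sum_j\log\bigl(\frac h2\abs{f_j(s^j)}\bigr)}{\sum_j\abs{s^j}} .
\]
\end{lemma}

\begin{proof}
Let $D_i$ be the direct sum of the $i$-th matrices of the gates. Put $H=\sum_ju_{j+1}p_j^*$, with indices modulo $J$. Then $\norm H\le1$. Since $p_j^*u_j=f_j(0)=0$, we have $Hu_j=0$ and $H^2=0$. For $z\in[-h,h]$ set
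\[
A_1=(I+zH)D_1(I-zH),\qquad A_i=D_i\quad(i\ge2).
\]
As $\norm{A_1-D_1}\le3hR$, the bounds on norms and commutators hold.

Consider a product $W$ in which adjacent factors with equal indices have been merged. Up to one factor $I\pm zH$ at each end, $W$ is the same product of the matrices $e^{tD_i}$ with a factor $I\pm zH$ inserted at every switch into or out of subsystem $1$. Expand these inserted factors. A term in which $H$ is chosen at $r\ge1$ switches has the form
\begin{equation}\label{e:hops}
\pm z^r\,e^{w^r\cdot D}\Bigl(\sum_ju_{j+r}\,p_j^*\prod_{l=1}^{r-1}f_{j+l}(w^l)\Bigr)e^{w^0\cdot D}.
\end{equation}
Here $w^0,\dots,w^r$ list the times spent in the subsystems on the stretches separated by the chosen switches.

If $W$ is an $m$-product, all $w^l$ are slow and there are at most $\abs W/m$ switches. Fix $\mu'>\mu$. The term \eqref{e:hops} has norm at most $B(\eta m)^re^{\mu'\abs W}$, with $B$ independent of $W$ and $r$, and the same is true for the term with $r=0$. Summation over the chosen switches gives $\norm W\le4B(1+\eta m)^{\abs W/m}e^{\mu'\abs W}$. Hence $\chi_m\le\mu+\eta$ for every $z$.

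Let $\Pi(z)$ be the $\delta$-product that visits $1,2,\dots,N$ with durations $s^1$, then with durations $s^2$, and so on up to $s^J$. The signal of $\Pi(z)^n$ consists of $2Jn$ pieces, alternately subsystem $1$ and the run $2,\dots,N$. By \eqref{e:hops} and $Hu_1=0$, each term of $p_J^*\Pi(z)^nu_1$ is either zero or, up to sign, a power of $z$ times a product of gate values, one for each stretch. A gate vanishes on a stretch that consists of a single piece. So $p_J^*\Pi(z)^nu_1$ is a polynomial in $z$ of degree at most $Jn-1$, and the coefficient of $z^{Jn-1}$ is $\pm\prod_jf_j(s^j)^n$. By Chebyshev's bound for the leading coefficient,
\[
\max_{z\in[-h,h]}\norm{\Pi(z)^n}\ge\prod_j\Bigl(\frac h2\abs{f_j(s^j)}\Bigr)^n .
\]
The $n$-th root of the left side tends to the largest spectral radius in the compact family $\{\Pi(z)\}$, since the resolvents are uniformly bounded on any larger circle. A value of $z$ attaining this radius gives the bound on $\chi_\delta$.
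\end{proof}

The functions $\Lambda_v$ and $P_v$ also produce nearly extremal gates in one variable.

\begin{lemma}\label{l:gate}
Let $t>0$, $0<\theta\le\bar\theta$ and $0<\eta\le c$. There are a number $K>0$, vectors $p,u$ of norm at most $1$, and a matrix $G$ with $\norm G\le1-\eta$ and eigenvalues in $\re z\le-\gamma-\eta$, such that $f(s)=p^*e^{sG}u$ satisfies
\[
f(0)=0,\qquad\abs{f(s)}\le Ke^{-(\gamma+\eta)s}\quad\text{for }s\ge m,
\]
\begin{equation}\label{e:gate}
\log\abs{f(t)}-(1-\theta)\log K\ge V_\theta(t)-\frac{C\eta(m+t)}\theta-C\log\frac{2+m+t+t^{-1}}{\eta\theta}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{A. An entire function.} Let $v$ attain the maximum defining $V_\theta(t)$. For $n\in\R$ put
\[
f_n(s)=\int_\R\exp\bigl(s\Lambda_v(\zeta)+mP_v(\zeta)+n(\zeta-\theta)+(\zeta-\theta)^2\bigr)\,dy,\qquad\zeta=x+\ii y .
\]
By Cauchy's theorem the integral does not depend on $x\in(0,1]$. Let $B=e\sqrt\pi$. Taking $x=1$ gives $\abs{f_n^{(k)}(0)}\le Be^{n(1-\theta)}$ for all $k$. For $s\ge m$, \eqref{e:harm} gives $\re(s\Lambda_v+mP_v)\le s(-\gamma+2x)$. Letting $x\to0$, we get $\abs{f_n(s)}\le Be^{-n\theta}e^{-\gamma s}$.

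At $s=t$, the choices $x=1$ and $x=\theta/2$ give
\[
\abs{f_n(t)}\le Be^{t+n(1-\theta)},\qquad\abs{f_n(t)}\le Be^{t+Cm/\theta-n\theta/2}.
\]
With $x=\theta$, Fourier inversion gives $\int_\R f_n(t)\,dn=2\pi e^{V_\theta(t)}$, and $V_\theta(t)\ge\nu(\theta)t\ge-t$. By the two bounds above, the range $\abs n>n_0:=C(2+m+t)/\theta^2$ contributes at most half of this integral. So $\abs{f_n(t)}\ge e^{V_\theta(t)}/n_0$ for some $n$. With $K=e^{-n}$, the function $g=f_n/(Be^{n(1-\theta)})$ satisfies
\[
\abs{g^{(k)}(0)}\le1,\qquad\abs{g(s)}\le Ke^{-\gamma s}\ \ (s\ge m),\qquad\abs{g(t)}\ge\frac{K^{1-\theta}e^{V_\theta(t)}}{Bn_0}.
\]

\emph{B. Creating some slack.} Put $r=1-3\eta$. Apply step A with $((\gamma+3\eta)/r,\,rm,\,rt)$ in place of $(\gamma,m,t)$; for small $\eta$ the new $\gamma$ is at most $(1+\gamma_0)/2$. By Lemma~\ref{l:V}(i), this changes $V_\theta(t)$ by at most $C\eta(m+t)/\theta$. The function $g_1(s)=(1-e^{-\eta s})g(rs)$ has
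\[
g_1(0)=0,\qquad\abs{g_1^{(k)}(0)}\le2(1-2\eta)^k,\qquad\abs{g_1(s)}\le Ke^{-(\gamma+3\eta)s}\ \ (s\ge m).
\]
It satisfies \eqref{e:gate}, because $1-e^{-\eta t}\ge\eta/(1+t^{-1})$.

\emph{C. Passing to matrices.} Represent $g_1$ by (F2) on a contour in the open set $\{\abs z<1-\eta,\ \re z<-\gamma-\eta\}$. On this set the function $s\mapsto e^{s(z+\gamma+\eta)}$ depends continuously on $z$ in the supremum norm on $[0,\infty)$. So does the vector $e_z=\bigl((z/(1-\eta))^k\bigr)_{k\ge0}$ in $\ell^2$. Thus the Riemann sums $\tilde g(s)=\sum_ja_je^{sz_j}$ satisfy
\[
\sup_{s\ge0}\abs{\tilde g(s)-g_1(s)}e^{(\gamma+\eta)s}\to0,\qquad\sum_ja_je_{z_j}\to\bigl(g_1^{(k)}(0)(1-\eta)^{-k}\bigr)_{k\ge0}\ \text{ in }\ell^2 .
\]
The last vector has norm at most $2/\sqrt\eta$. As $g_1(0)=0$, we may adjust one coefficient so that $\sum a_j=0$ without affecting these limits.

Let $G$ be $1-\eta$ times the backward shift, restricted to the span of the $e_{z_j}$. Then $Ge_{z_j}=z_je_{z_j}$. Let $p^*$ be the coordinate functional with $k=0$, and let $u=\frac13\sqrt\eta\sum a_je_{z_j}$. Then $f=\frac13\sqrt\eta\,\tilde g$, and all claims hold for a fine enough Riemann sum.
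\end{proof}

\section{Results}\label{s:results}

Our main theorem answers Problem~\ref{p:main}.

\begin{theorem}\label{t:main}
For every $\gamma_0<1$ there is a constant $C_*$ with the following property. Let $N\ge2$, $0<\lambda\le\gamma_0M$ and $0\le\delta<m$. Define $\Gamma$ by \eqref{e:Gamma}, and put
\[
\Delta=C_*\,\frac M\lambda\,\log\frac{M(2+Mm)}\lambda .
\]
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $\Gamma<0$, in particular if $\delta>(1-\lambda^2/M^2)\,m$, then every system satisfying \eqref{e:H} is GUES over $\Sw_\delta$.
\item If $\Gamma\ge0$, then every system satisfying \eqref{e:H} and
\[
\norm{[A_i,A_j]}\le M^2e^{-N(\Gamma+\Delta)}\quad\text{for all }i,j\in\P
\]
is GUES over $\Sw_\delta$.
\item If $\Gamma\ge\Delta$, then in some dimension there is a system satisfying \eqref{e:H} and
\[
\norm{[A_i,A_j]}\le M^2e^{-N(\Gamma-\Delta)}\quad\text{for all }i,j\in\P
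\]
for which $\chi_\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Q=(2+m)/\gamma$, $L=\log Q$ and $\eta=c_1Q^{-8}$, where $c_1>0$ is a small constant depending on $\gamma_0$. Then $\Delta=C_*L/\gamma$. The constant $C_*$ is chosen last, and no other constant depends on it. Under \eqref{e:H} there is $c_*\ge1$ with $\norm W\le c_*e^{-\gamma\abs W}$ for all $m$-products $W$.

\smallskip
\emph{A. Proof of {\rm(i)}.} Take $\theta$ with $V_\theta(\delta)<0$. Then $\delta>0$, since $V_\theta(0)>0$. For a $\delta$-product $W=\prod_ke^{t_kA_{i_k}}$ consider
\[
F(\zeta)=\prod_ke^{-g_{t_k}(\zeta)}\,e^{\tau_{t_k}(\zeta)A_{i_k}} .
\]
By Lemma~\ref{l:disc}, $\norm F\le c_*$ on the left edge and $\norm F\le1$ on the right edge. By (F1), $\norm W\le c_*\exp\sum_kV_\theta(t_k)$. The ratio $V_\theta(t)/t$ is nonincreasing in $t$, so $\chi_\delta\le V_\theta(\delta)/\delta<0$. The special case is Lemma~\ref{l:V}(ii).

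\smallskip
\emph{B. Rearranging a product.} Let $W=e^{t_nA_{i_n}}\cdots e^{t_1A_{i_1}}$. For $k\le l$, let $R(k,l)$ be the product with one factor $e^{sA_i}$ for each index $i$ among $i_k,\dots,i_l$, where $s$ is the total duration of $i$ in that range. The factors are ordered by last occurrence, with the most recent on the left.

For $l<n$ let $i=i_{l+1}$. If $R(k,l)=R_2e^{sA_i}R_1$ contains the index $i$, put $E(k,l)=[R_2,e^{sA_i}]R_1$. Otherwise put $E(k,l)=0$. In both cases
\[
e^{t_{l+1}A_i}R(k,l)=R(k,l+1)+R(l+1,l+1)\,E(k,l).
\]
Induction on $n$ gives
\begin{equation}\label{e:expand}
W=\sum_{r\ge0}\ \sum_{0=l_0<l_1<\dots<l_r<n}R(l_r+1,n)\,E(l_{r-1}+1,l_r)\cdots E(1,l_1).
\end{equation}
Each block $R$ or $E$ involves at most $N$ durations, each a sum of some of the $t_k$. In a nonzero term, the durations of all the blocks add up to $\abs W$.

\smallskip
\emph{C. Proof of {\rm(ii)}.} Let $\theta_*$ be a minimizer in \eqref{e:Gamma}, and put $\theta=\theta_*-\eta$ and $\kappa=\eta^2$. If $c_1$ is small, Lemma~\ref{l:V} and $\nu'\ge c$ give
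\[
\theta\ge c_0\gamma/2,\qquad V_\theta(\delta)\le\theta\Gamma+C,\qquad\nu(\theta)\le-4\kappa .
\]
By \eqref{e:Vform}, $V_\theta(s)-\nu(\theta)s$ is nonincreasing in $s$. Therefore
\begin{equation}\label{e:Vs}
V_\theta(s)\le\theta\Gamma+C-4\kappa s\qquad\text{for }s\ge\delta .
\end{equation}

Let $\delta'=\max(\delta,\kappa^2/81)$, and let $W$ be a $\delta'$-product. Fix a nonzero term of \eqref{e:expand} with $r$ blocks $E$, of total durations $T_1,\dots,T_r$. Replace every duration $s$ in it by $\tau_s(\zeta)$, multiply by $e^{-g_s(\zeta)}$ for each such $s$, and multiply by $e^{r\zeta^2}$. Call the result $F(\zeta)$.

On the left edge, expanding the commutators gives $2^r$ signed $m$-products, so $\norm F\le2^rc_*$. On the right edge we use the product rule for commutators and the bound $\norm{[e^S,e^T]}\le\norm{[S,T]}e^{\norm S+\norm T}$. There the block $R$ contributes at most $1$, and the $j$-th block $E$ contributes at most
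\[
\varepsilon\Bigl(\sum_s\abs{\tau_s}\Bigr)^2e^{1-y^2}\le C\varepsilon\,\theta^{-4}(T_j+Nm)^2,
\]
where the sum runs over the durations of that block. By (F1) and \eqref{e:Vs}, the norm of the original term is at most
\[
c_*\,e^{(r+1)N(\theta\Gamma+C)}\,e^{-4\kappa\abs W}\prod_{j=1}^r2\bigl(C\varepsilon\,\theta^{-4}(T_j+Nm)^2\bigr)^\theta .
\]
Now $(T_j+Nm)^{2\theta}\le C\kappa^{-2}N^2Q^2e^{\kappa T_j}$. So the term has norm at most $B\xi^re^{-3\kappa\abs W}$, where $B$ is independent of $W$ and $r$, and
\[
\xi=\bigl(\varepsilon e^{N\Gamma}\bigr)^\theta e^{CNL}\le e^{-N\theta\Delta+CNL}\le e^{-NL(c_0C_*/2-C)} .
\]
For large $C_*$ this is at most $\kappa^3/81\le\kappa\delta'$. Since $n\le\abs W/\delta'$, summing \eqref{e:expand} gives
\[
\norm W\le B(1+\xi)^ne^{-3\kappa\abs W}\le Be^{-2\kappa\abs W}.
\]
Thus $\chi_{\delta'}\le-2\kappa$. If $\delta'=\delta$ we are done. Otherwise Lemma~\ref{l:sqrt} gives $\chi_\delta\le\chi_0\le-2\kappa+9\sqrt{\delta'}=-\kappa$.

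\smallskip
\emph{D. Reduction of {\rm(iii)} to a planar statement.} From $\Delta\le\Gamma\le Cm/\gamma^2$ we get $m\ge\gamma$. Put
\[
\ell=\Gamma-\Delta/2,\qquad h=e^{-N\ell},\qquad a_0=\ell+1,\qquad k_0=\ell-\abs{\log(\eta m/2)} .
\]
Then $k_0\ge\ell-CL$. For large $C_*$ we also have $h\le\eta/3$ and $6h\le e^{-N(\Gamma-\Delta)}$.

Let $\mathcal G\subset\R^2$ be the set of points $(k,a)=(\log K,\log\abs{f(t)})$ supplied by Lemma~\ref{l:gate}, for our $\eta$, all $\theta$, and all positive $t\ge\delta$. We claim that the convex hull of $\mathcal G$ meets the open quadrant $\{k<k_0,\ a>a_0\}$.

Granting this, the quadrant contains the average of finitely many points of $\mathcal G$, with repetitions allowed. For each of these points, $f(s_1)\cdots f(s_N)$ is a $(1-\eta,-\gamma-\eta,K^N)$-gate. Indeed, let $D_i$ act as $G$ on the $i$-th factor of an $N$-fold tensor power, and use $f(0)=0$. Apply Lemma~\ref{l:loop} to these gates, with the corresponding points $(t,\dots,t)$ and with $\eta/2$ in place of $\eta$. Its hypothesis holds because $he^{Nk_0}\le\eta m/2$. We obtain $\norm{A_i}\le1$, commutators of norm at most $6h$, and $\chi_m<-\gamma$. Finally $\chi_\delta>0$, because $he^{Na_0}/2>1$.

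\smallskip
\emph{E. Proof of the claim.} If the claim fails, a line separates $\mathcal G$ from the quadrant. That is, there are $\alpha,\beta\ge0$, not both zero, with
\begin{equation}\label{e:sep}
\alpha(a-a_0)\le\beta(k-k_0)\qquad\text{for all }(k,a)\in\mathcal G .
\end{equation}
Put $\theta_1=c_0^2/Q$ and $\theta_2=\theta_0+\sqrt\eta$. For $\theta\in[\theta_1,\theta_2]$, Lemma~\ref{l:gate} with $t=\max(\delta,\eta)$ and Lemma~\ref{l:V}(i) give a point of $\mathcal G$ with
\begin{equation}\label{e:point}
a-(1-\theta)k\ge V_\theta(\delta)-CL .
\end{equation}
By Lemma~\ref{l:V}(iii), $V_\theta(\delta)-\theta\ell\ge c_0\gamma\Delta/2=c_0C_*L/2$ for $\theta\le\theta_0$. By Lemma~\ref{l:V}(i), the left side varies by at most $C$ on $[\theta_0,\theta_2]$. So for large $C_*$ the point satisfies
\begin{equation}\label{e:star}
a-a_0>(1-\theta)(k-k_0).
\end{equation}
This rules out $(1-\theta_2)\alpha\le\beta\le(1-\theta_1)\alpha$ in \eqref{e:sep}.

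At $\theta=\theta_1$, Lemma~\ref{l:V}(iii) gives $V_{\theta_1}(\delta)\ge(2+m)\gamma\Gamma\ge(2+m)C_*L$, while $a\le t\le1+m$. Hence \eqref{e:point} forces $k\le-C_*L<k_0$. Together with \eqref{e:star}, this rules out $\beta>(1-\theta_1)\alpha$.

Finally take $\theta=\theta_2$ and let $t\to\infty$ in Lemma~\ref{l:gate}. We have $V_{\theta_2}(t)\ge\nu(\theta_2)t\ge c\sqrt\eta\,t$. For small $c_1$ this dominates the error terms in \eqref{e:gate}, so $a-(1-\theta_2)k\to\infty$. Since $a\le k$ for $t\ge m$, also $k\to\infty$. So some point satisfies \eqref{e:star} at $\theta_2$ and has $k>k_0$. This rules out $\beta<(1-\theta_2)\alpha$. No case remains, and the claim is proved.
\end{proof}

The number $\Gamma$ is homogeneous of degree one in $(m,\delta)$, whereas $\Delta$ grows logarithmically. So if $\Gamma>0$, multiplying both dwell times by a large factor brings us into case (iii). In this sense the sign of $\Gamma$ decides whether a commutator condition is needed at all. The proofs of (i) and (ii) use only submultiplicativity of the norm, so these parts also hold for bounded operators on a complex Banach space.

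To state the asymptotic consequences, let $\varepsilon^*$ be the infimum of $\max_{i,j}\norm{[A_i,A_j]}$ over all systems with $N$ subsystems, in all dimensions, that satisfy \eqref{e:H} but are not GUES over $\Sw_\delta$.

\begin{corollary}\label{c:asym}
The following hold uniformly in $N\ge2$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Fix $M$ and $0\le\delta<m$. As $\lambda\to0$,
\[
\log\frac{M^2}{\varepsilon^*}=\bigl(1+o(1)\bigr)\,\frac{\pi NM^3(m-\delta)}{4\lambda^2}.
\]
\item Fix $0<\lambda<M$ and a ratio $\delta/m$ for which $\Gamma>0$. As $m\to\infty$,
\[
\log\frac{M^2}{\varepsilon^*}=N\Gamma+O(N\log m).
\]
This applies whenever $\delta\le\gamma^2Z(\theta_0)^2\,m$, in particular to arbitrary switching, and in that range
\begin{equation}\label{e:closed}
\Gamma=\frac M{\theta_0}\Bigl(\sqrt{1-\gamma^2}\;Z(\theta_0)\,m-\frac\delta\gamma\Bigr).
\end{equation}
\end{enumerate}
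\end{corollary}

\begin{proof}
Theorem~\ref{t:main} gives $\abs{\log(M^2/\varepsilon^*)-N\Gamma}\le N\Delta$ whenever $\Gamma\ge\Delta$. As $\gamma\to0$ we have $\theta_0\sim4\gamma/\pi$, and by Lemma~\ref{l:V}(i), $\theta V_\theta(\delta)\to4(m-\delta)/\pi$ uniformly in $\theta\le\theta_0$. Hence $\Gamma\sim\pi(m-\delta)/(4\gamma^2)$, while $\Delta=o(\gamma^{-2})$. This proves (i). The first part of (ii) follows from homogeneity.

The condition $\delta\le\gamma^2Z(\theta_0)^2m$ says that $\hat\delta\le b^2m$ at $\theta_0$. So $v=1$ is optimal there, and $V_{\theta_0}(\delta)>0$ by \eqref{e:Vform}. Next, $-Z'\ge-(1/X)'>0$, because $\pi^{-1}\sin(\pi\theta/2)\le\phi^{-1}\sin(\phi\theta/2)$. Therefore $\delta\Lambda_1(\theta)+mP_1(\theta)$ decreases in $\theta$, and $V_\theta(\delta)\ge V_{\theta_0}(\delta)$ for $\theta\le\theta_0$. So the minimum in \eqref{e:Gamma} is at $\theta_0$, where $\Lambda_1=-1/\gamma$. This gives \eqref{e:closed}.
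\end{proof}

\begin{rem}\label{r:method}
Expanding a product into rearranged products and commutator terms is the idea of \cite{ABL}, which was developed for restricted switching in \cite{Kundu,KC}. Identity \eqref{e:expand} is a variant of it. We move the older occurrence of a subsystem forward and leave the new one outside the commutator. Each commutator then accounts for at most $N$ durations, which is the count needed to match part (iii). The resulting terms are not estimated by products of norms, but by the method of analytic families of Stein \cite{Stein}. As a result the overshoot enters once for the whole product, and not once for each commutator. The approximation used in Lemma~\ref{l:sqrt} is Hille's exponential formula \cite{HP}.

Part (iii) concerns the hypothesis \eqref{e:H}, which does not bound the overshoot. We do not claim that the same exponent is necessary under the stronger hypothesis $\norm{e^{tA_i}}\le e^{-\lambda t}$ for $t\ge m$, the analogue of the one in \cite{ABL,Kundu}.
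\end{rem}

The threshold in Theorem~\ref{t:main} tends to zero as $N$ grows. Our second theorem determines, for short dwell times, what can be guaranteed regardless of $N$.

\begin{theorem}\label{t:sqrt}
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $\norm{A_i}\le M$ for all $i$, then $\chi_0-\chi_m\le9M\sqrt{Mm}$ for every $m>0$. In particular, \eqref{e:H} with $\lambda>9M\sqrt{Mm}$ implies GUES under arbitrary switching.
\item There is an absolute constant $c>0$ with the following property. Whenever $0<Mm\le1$ and $\varepsilon>0$, there is a finite family, with $N$ and $d$ depending on these data, such that $\norm{A_i}\le M$, $\norm{[A_i,A_j]}\le\varepsilon$, and
\[
\chi_m\le-cM\sqrt{Mm},\qquad\chi_0\ge cM\sqrt{Mm}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{l:sqrt}. For (ii), by rescaling time it suffices to treat $m\le1/2$ and to find matrices with norms bounded by an absolute constant, arbitrarily small commutators, and $\chi_m\le-\sqrt m/20$, $\chi_0\ge\sqrt m/20$. In this proof all constants $C$ and $R$ are absolute.

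\smallskip
\emph{A. A family of entire functions.} For $\re\omega>0$ let $\psi(t)=\sum_kp_kt^k/k!$, where
\[
p_0=1,\qquad p_1=0,\qquad(k+\omega)\,p_{k+1}=-k\,(2\omega p_k+\omega^2p_{k-1})\quad(k\ge1).
\]
By induction $\abs{p_k}\le(3\abs\omega)^k$. So $\psi$ is entire in $t$ and holomorphic in $\omega$, and it solves
\[
t\psi''+\omega(1+2t)\psi'+\omega^2t\psi=0 .
\]
Put $r(t)=\frac14\log(1+4t)$ and $\varphi(t)=\int_0^t\tanh r$. Then $\tanh2r=2t/(1+2t)$, so $\tanh r+\coth r=2+1/t$. Define $a(t),b(t)$ by
\[
\begin{pmatrix}\psi\\ \psi'/\omega\end{pmatrix}=e^{-\omega\varphi}\begin{pmatrix}\cosh r&-\sinh r\\-\sinh r&\cosh r\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}.
\]
Then $a(0)=1$ and $b(0)=0$, and for $t>0$ the differential equation becomes
\[
a'=r'b,\qquad b'=r'a-\omega(\coth r-\tanh r)\,b .
\]
As $\re\omega>0$, we have $\abs a'\le r'\abs b$ and $\abs b'\le r'\abs a$ almost everywhere. By comparison, $\abs a\le\cosh r$ and $\abs b\le\sinh r$. Hence
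\[
\abs{\psi(t)}\le e^{-\varphi(t)\re\omega}\cosh2r=e^{-\varphi(t)\re\omega}\,\frac{1+2t}{\sqrt{1+4t}}\qquad(t\ge0).
\]
The function $\varphi$ is convex, and $\varphi'(t)\ge t/(1+2t)\ge t/2$ on $[0,m]$. So $\varphi(t)\ge mt/4$ for $t\ge m$. Define
\[
\Psi_\omega(t)=(1+2t)\,e^{-2t}\,e^{m\omega t/4}\,\psi(t).
\]
Then
\begin{equation}\label{e:Psi}
\Psi_\omega(0)=1,\qquad\Psi_\omega'(0)=\frac{m\omega}4,\qquad\abs{\Psi_\omega(t)}\le\frac{(1+2t)^2e^{-2t}}{\sqrt{1+4t}}\le1\quad(t\ge m).
\end{equation}
The last inequality holds because the fraction equals $1$ at $t=0$ and has logarithmic derivative $\frac4{1+2t}-2-\frac2{1+4t}\le0$.

\smallskip
\emph{B. A function that detects fast switching.} For $\abs w<1$ put $\omega(w)=(1+w)/(1-w)$. Let $f_n(s_3,\dots,s_N)$ be the coefficient of $w^n$ in $\prod_{i=3}^N\Psi_{\omega(w)}(s_i)$. By \eqref{e:Psi} and Cauchy's estimate, $\abs{f_n}\le1$ at slow points.

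Now take $s_i=n/(N-2)$ for $i\ge3$ and let $N\to\infty$. The product tends to $\exp(nm\,\omega(w)/4)$, uniformly on $\abs w=1/2$. For each $1\le j\le n$, the coefficient of $w^n$ in this limit is at least
\[
\frac{(nm/2)^j}{j!}\binom{n-1}{j-1}\ge\frac1n\Bigl(\frac{n^2m}{2j^2}\Bigr)^j .
\]
With $j=\lfloor n\sqrt m/4\rfloor$ this is at least $8^j/n$. Since $\log8>2$, for every large $n$ we can fix $N$ so that $\abs{f_n}\ge4e^{n\sqrt m/2}$ at this point.

\smallskip
\emph{C. Passing to matrices.} For $\abs w=1/2$ we have $\abs\omega\le3$. So $\abs{\Psi_\omega^{(k)}(0)}\le14^k$, and $\abs{\Psi_\omega(t)}\le Ce^{-t}$ for $t\ge0$. Apply (F2) on the boundary of $\{\abs z\le15,\ \re z\le-1/2\}$, where $\lvert\hat\Psi_\omega\rvert\le C$. It follows that $\Psi_\omega$ is a uniform limit on $[0,\infty)$ of finite sums $\sum a_je^{tz_j}$, with $z_j$ on that boundary, $\sum a_j=1$ and $\sum\abs{a_j}\le C$.

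Such a sum equals $p^*e^{tG}u$, with $G$ diagonal, $p^*u=1$ and $\norm p,\norm u\le C$. The Hilbert norm $\bigl(\abs{p^*\xi}^2+\norm{\xi-(p^*\xi)u}^2\bigr)^{1/2}$ of a vector $\xi$ is equivalent to its Euclidean norm, with absolute constants. In the new norm $u$ and $p^*$ have norm $1$, and $\norm G\le C$. Tensor powers of $u$ and $p^*$ therefore also have norm $1$.

Write $f_n$ as a Cauchy integral over $\abs w=1/2$. Its Riemann sums have coefficients of total modulus $2^n$. They converge uniformly in $s$, because for fixed $N$ the product in step B is bounded on $\abs w\le3/4$ uniformly in $s$. Taking a direct sum of tensor powers, we obtain
\[
\tilde f(s_3,\dots,s_N)=p^*\exp\Bigl(\sum_{i\ge3}s_iD_i\Bigr)u,\qquad\sup_s\bigl\lvert2^n\tilde f-f_n\bigr\rvert\le1,
\]
with commuting Hurwitz matrices $D_i$ of norm at most $C$, and with $\norm p,\norm u\le1$.

\smallskip
\emph{D. Closing the loop.} The function $\beta_l(t)=(4t)^le^{-t}/l!$ is an entry of $e^{t(4S-I)}$, where $S$ is the nilpotent Jordan block of size $l+1$. Its maximum on $[0,\infty)$ is $\beta_l(l)\ge4^l/(3\sqrt l)$. By one more tensor product,
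\[
f(s)=\beta_n(s_1)\,\beta_1(s_2)\,\tilde f(s_3,\dots,s_N)
\]
is an $(R,0,K)$-gate with $K=2^{1-n}\beta_n(n)\beta_1(1)$, and $K\to\infty$ as $n\to\infty$. At the point $s=(n,1,\frac n{N-2},\dots,\frac n{N-2})$ we have $\abs s=2n+1$ and $\abs{f(s)}\ge Ke^{n\sqrt m/2}$.

Apply Lemma~\ref{l:loop} with $J=1$, $\delta=0$, $\eta=\sqrt m/10$ and $h=\eta m/K$. For large $n$ the commutators are as small as we wish, $\chi_m\le\sqrt m/10$, and
\[
\chi_0\ge\frac{\log(\eta m/2)+n\sqrt m/2}{2n+1}\ge\frac{\sqrt m}5 .
\]
Subtracting $\frac3{20}\sqrt m\,I$ from every matrix completes the proof.
\end{proof}

\begin{rem}
The closest earlier estimates of $\chi_0-\chi_m$ that we know come from discretization. Guglielmi, Laglia and Protasov \cite{GLP} prove a bound linear in the step for irreducible families, with a constant that depends on a measure of irreducibility. Mejstrik and Protasov \cite{MP} bound the discretization error under a dwell time in terms of an extremal norm of the given system. Theorem~\ref{t:sqrt}(i) needs neither irreducibility nor an extremal norm. Part (ii) shows that no power of $m$ better than $1/2$ is possible with a constant depending on $M$ alone. Commutator bounds for the different problem of periodic switching appear in \cite{MC}.
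\end{rem}

\begin{rem}\label{r:discrete}
Problem~\ref{p:main} has no positive answer for $x(t+1)=A_{\sigma(t)}x(t)$. Let $1\le\delta<m$ be integers, $M>1$ and $0<h<1$. Define two weighted cyclic shifts on $\R^n$ by $A_ie_j=w_i(j)e_{j+1}$. Take $(w_1(j),w_2(j))$ equal to $(h,0)$ for $j\in\{1,\delta+2\}$, to $(0,h)$ for $2\le j\le\delta+1$, and to $(M,M)$ otherwise. Then $\norm{A_i}\le M$ and $\norm{[A_1,A_2]}\le2Mh$. A product of length $2n$ vanishes unless it contains a run of exactly $\delta$ factors $A_2$ between two factors $A_1$. So under dwell time $m$ every trajectory reaches zero in $2n$ steps. However, $A_1^{n-\delta}A_2^\delta$ has the eigenvalue $h^{\delta+2}M^{n-\delta-2}$, which exceeds $1$ for large $n$. Some control of the overshoot or of the dimension is therefore indispensable in the setting of \cite{ABL,Kundu}.

We have not used \cite[Theorem~1]{Kundu}, whose statement in the version cited needs an amendment. For $N=3$ and $m=\delta=2$ its inequality constrains only the commutators $[A_i^2,A_j^2]$. These vanish for
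\[
A_1=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=A_3=\frac12\begin{pmatrix}0&100\\1/100&0\end{pmatrix},
\]
since $A_i^2=I/4$. Yet $A_1^3A_2^3$ has the eigenvalue $100/64$.
\end{rem}

\begin{example}
Let $\lambda=M/2$. Then $\phi=2\pi/3$, $\theta_0=1/2$ and $Z(\theta_0)=3/2$. If $\delta>3m/4$, every system satisfying \eqref{e:H} is GUES over $\Sw_\delta$, whatever its commutators. If $\delta\le9m/16$, formula \eqref{e:closed} applies, and as $m\to\infty$,
\[
\varepsilon^*=M^2\exp\Bigl(-NM\Bigl(\frac{3\sqrt3}2\,m-4\delta\Bigr)+O(N\log m)\Bigr).
\]
So in this range, to leading order, each unit of dwell time that is retained raises the admissible size of the commutators by the factor $e^{4NM}$.
\end{example}

\section{Conclusion}\label{s:concl}
We have found the exponent of the commutator threshold that carries stability from one minimum dwell time to a smaller one in continuous time, when only a norm bound and a decay rate are known. The bounds match for small rates and, when $\Gamma>0$, for long dwell times. We have also found the order of the largest possible effect of a short dwell time on the growth rate. Three questions remain. Theorem~\ref{t:main} gives only a sufficient condition when $0\le\Gamma<\Delta$. The examples of Theorem~\ref{t:sqrt} use many subsystems, and we do not know the best dimension-free power of $m$ for a fixed $N$. Finally, we have not estimated the dimension of our examples, so the transition to the behaviour in a fixed dimension is open.

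\end{document}
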